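# The limits of utility design for no-regret congestion control

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider senders that share one link, minimize regret for a common utility of their own rate and the total load, and do not know how many they are. Thaker, Zaharia and Hashimoto showed that social concavity forces nearly linear delay penalties in one family of utilities, and proposed moving to a broader class. We determine exactly how much any such move can improve the guarantee on load. Suppose that all no-regret play must keep the load in a band $[L,H]$, for every number of senders. The best ratio $H/L$ is $2$ for socially concave utilities. Over all continuous utilities its infimum is $3/2$, so no utility that guarantees a full link can also guarantee a loss rate below one third. When the capacity is known, an explicit utility of rate and queueing delay approaches this bound and gives all senders equal average rates.

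## 1 Introduction

One way to build a congestion-control protocol is to write down a utility function and let every sender optimize it by online learning. PCC Vivace [3] is designed in this way. The attraction is modularity: if good behavior follows from low regret alone, then it holds whichever learning algorithms the senders run.

The standard route to such a guarantee is *social concavity* [5]. Thaker, Zaharia and Hashimoto [15] showed that this condition is restrictive. For utilities that subtract delay and loss penalties from throughput, it forces the delay penalty to be almost linear. They conjectured that a broader class of utilities is tractable.

Their result leaves two questions. Does social concavity cost anything if the designer may abandon that functional form? And how much can be gained by abandoning social concavity too?

We answer both for the most basic goal of congestion control, which is to keep the total load in a narrow band $[L,H]$ whatever the number $n$ of senders. The table gives the infimum of $H/L$ that can be guaranteed for all no-regret play, when the senders share one utility that does not depend on $n$.

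| Utilities allowed | Number of senders | Infimum of $H/L$ |
|---|---|---|
| Socially concave | every $n\ge1$ | $2$ |
| **All continuous utilities** | every $n\ge1$ | $\mathbf{3/2}$ |
| Socially concave | every $n\ge k$ | $(k+1)/k$ |
| Concave in own rate | every $n\ge k$ | $(k+2)/(k+1)$ |
| Concave in own rate | $1\le n\le N$, with $N\ge4$ | between $4/3-8/N$ and $4/3$ |

The third and fourth rows show that, for utilities concave in the sender's own rate, dropping social concavity is worth exactly one more guaranteed sender. The lower bounds limit what low regret can guarantee. They do not say that a particular algorithm, such as gradient descent, behaves badly.

Section 2 gives the model, and Section 3 shows that an existing utility has a very weak guarantee. Section 4 states the lower bounds, and Section 5 constructs utilities that match them. Proofs are in the appendices.

**Societal impact and ethics.** An operator may wish to admit any protocol that has low regret for an approved utility. Our results show how much loss or idle capacity such a policy must allow for in the single-link model.

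## 2 Model and Definitions

**Network model.** We use the model of [15], with rates measured in units of the link capacity. In each round, sender $i\in\{1,\dots,n\}$ picks a rate $x_i$. The *load* is $S=\sum_j x_j$, and $y_i=S-x_i$ is the traffic of the other senders. The queueing delay is $z=(S-1)_+$ and the loss rate is $(1-1/S)_+$. The queue does not carry over between rounds.

**Utility model.** A *design* consists of a peak rate $M>0$ and a continuous function $u:[0,M]\times[0,\infty)\to\mathbb R$. Rates lie in $[0,M]$, and sender $i$ receives $u(x_i,y_i)$. The same design is used for every $n$. This covers any continuous combination of rate, throughput, delay, loss and load-dependent router signals. The family studied in [15] is

$$u=x\min(1,1/S)-\alpha x\,g(z)-\beta x\,(1-1/S)_+ .\tag{1}$$

We call a design *concave* if $u(\cdot,y)$ is concave for every $y$.

**No-regret play.** A *play* is a sequence of rate profiles $x^1,x^2,\dots\in[0,M]^n$. It is *no-regret* if, for every sender $i$,

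$$\limsup_{T\to\infty}\ \max_{a\in[0,M]}\ \frac1T\sum_{t=1}^T\big[u(a,y_i^t)-u(x_i^t,y_i^t)\big]\le0 .$$

Every such play is generated by algorithms that have no regret against arbitrary opponents. Each sender follows the sequence while its feedback agrees with it, and otherwise switches to a standard learner (see [9] for this device).

Let $0<L\le H$. A design *holds the band* $[L,H]$ for $n$ senders if, in every no-regret play and for every $\epsilon>0$, the fraction of rounds with load outside $[L-\epsilon,H+\epsilon]$ tends to zero.

**Social concavity.** Following [5], the $n$-sender game is socially concave if:

1. some combination of the senders' utilities with positive weights is concave in the profile, and
2. each sender's utility is convex in the other senders' rates.

## 3 What low regret guarantees for existing utilities

A steep delay penalty might seem to keep the load close to capacity. Take (1) with $g(z)=z$, any $\beta\ge0$, $M\ge1$, and the weight $\alpha=900$ that [15] quotes from [3]. Two senders repeat a schedule of 60 rounds. Each transmits alone at rate $1$ in one round and is silent otherwise.

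Each sender earns $1$ per period. A fixed rate $a$ would collide with the other sender's burst, and would earn at most

$$60a-900a^2=1-(30a-1)^2\le1 .$$

The play is therefore no-regret, yet it uses only $1/30$ of the link.

This is consistent with [5]. Although [15] lists the linear case as socially concave, the clipping at capacity breaks the condition. For $0<x<1$, utility (1) is first constant and then decreasing in $y$, so it is not convex in $y$.

The linear Cournot utility does much better. Let $u(x,y)=x(h-x-y)$ and $M=h$. This design is socially concave [5], and its behavior under no-regret play is known [5, 10]. For $e=h/(n+1)$, expanding gives

$$\sum_i\big[e(h-e-y_i)-x_i(h-x_i-y_i)\big]=(S-ne)^2 .\tag{2}$$

The left side is the total regret against the rate $e$, so the load concentrates at $nh/(n+1)$. The design thus holds $[kh/(k+1),\,h]$ for every $n\ge k$. For $k=1$ the ratio is $2$.

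## 4 Limitations of utility design

We first show that no socially concave utility, of any form, improves on the linear Cournot utility.

**Proposition 1.** *Let $k\ge1$, and let a design be socially concave for every $n\ge k$. For every $L>0$, there are $n\ge k$ and a no-regret play of $n$ senders in which either every load is at most $L$, or every load is at least $\frac{k+1}{k}L$.*

The proof rests on one inequality: a sender's marginal utility cannot fall when its own rate drops by $d$ and the other traffic rises by $2d$. Informally, a socially concave sender makes room for at most half of any new traffic. For smooth utilities of the form (1) above capacity, the inequality reads $g''\le2(1+\beta)/(\alpha S^3)$. This is the upper bound in Proposition 1 of [15].

### 4.1 Lower bounds without social concavity

Our main lower bound assumes only continuity.

**Proposition 2.** *If a design holds the band $[L,H]$ for every $n\ge1$, then $H\ge\frac32L$.*

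The idea is as follows. A lone sender's favorite rate $p$ is at least $L$. Suppose that two senders take turns sending at $p$. If this left them with strictly negative regret, they could afford to leave the link idle in some rounds. To prevent that, the silent sender must gain from adding some rate $a\ge L/2$ on top of $p$. But it cannot tell one competitor from a crowd. The same gain in a large population prevents the design from keeping the load below $p+a$.

For concave designs, the failure can be made to occur in every round.

**Proposition 3.** *Let $k\ge1$ and let a design be concave. For every $L>0$, there are $n\ge k$ and a no-regret play of $n$ senders in which either every load is at most $L$, or every load is at least $\frac{k+2}{k+1}L$.*

**Corollary 1.** *Suppose that a design holds $[L,H]$ for every $n\ge k$. If it is concave, then $H/L\ge\frac{k+2}{k+1}$. If it is socially concave for every $n\ge k$, then $H/L\ge\frac{k+1}{k}$.*

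To see this, apply Propositions 3 and 1 at a level $L'<L$ and let $L'\uparrow L$.

In these results the number of senders needed depends on the design. For $k\ge2$ there is also a uniform version.

**Proposition 4.** *Let $k\ge2$ and $N\ge2k$. If a concave design holds $[L,H]$ for all $k\le n\le N$, then*

$$\frac HL\ \ge\ \frac{k+2}{k+1}-\frac8N .$$

### 4.2 Implications

Suppose that a design must work for every number of senders. If it guarantees a full link, then $L\ge1$ and so $H\ge3/2$. It therefore cannot guarantee a loss rate below $1/3$, or a queueing delay below half a round. If it instead guarantees an empty queue, then $H\le1$, and it cannot guarantee a utilization above $2/3$. Under social concavity, the corresponding loss rate and utilization are both $1/2$.

An analysis of Nash equilibria does not reveal this obstruction. The design $u=2\epsilon x-z^2$ with $M=1+\epsilon$ has the exact potential $2\epsilon S-z^2$. Neyman [11] showed that, with compact convex strategy sets, bounded payoffs and a $C^1$ concave potential, every correlated equilibrium is a mixture of maximizers of the potential. So all Nash and correlated equilibria of this design have load $1+\epsilon$, for every $n$. A protocol that needs a ratio below $3/2$ must rely on more about its learners than low external regret.

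## 5 Optimal utilities for congestion control

### 5.1 A utility with a quadratic delay penalty

Fix $k\ge1$ and $0<\eta\le1/k$. Set $\theta=\frac{1+\eta}{k+1}$, $c=\theta+\eta$ and $M=1/k$, and let

$$u=-(c-x)^2-z^2+(x-z-\theta)_+^2 .\tag{3}$$

This utility depends only on the sender's rate and the queueing delay. A sender with $x\le\theta$ receives a concave reward for rate and pays a quadratic penalty for delay. Unlike in (1), the penalty is not multiplied by the rate. The last term keeps a larger sender increasing its rate while the queue is empty.

**Proposition 5.** *Design (3) is concave and holds the band $\big[1,\ (1+\eta)\frac{k+2}{k+1}\big]$ for every $n\ge k$. In every no-regret play, each sender's average rate converges to*

$$e_k=\frac1k\quad\text{if }n=k,\qquad e_n=\frac{1+c}{n+1}\quad\text{if }n>k .$$

*The profile $(e_n,\dots,e_n)$ is a Nash equilibrium.*

Letting $\eta\to0$ shows that Propositions 2 and 3 are tight, and that Proposition 4 is tight up to the term $8/N$. Average rates converge to a fair equilibrium even though, by Corollary 1, the design cannot be socially concave for all $n\ge k$ when $\eta$ is small.

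### 5.2 A known bound on the number of senders

Proposition 2 does need an unbounded population. Given a bound $N$, the designer can make every sender maintain a small minimum rate, so that a lone sender can recognize that it is alone. This design observes the load even below capacity.

**Proposition 6.** *For every $N$ and every $\epsilon>0$, some concave design holds $[1,\frac43+\epsilon]$ for all $1\le n\le N$.*

Together with Proposition 4 for $k=2$, this gives the last row of the table.

## 6 Related Work

**Regret minimization and equilibrium.** Even-Dar, Mansour and Nadav [5] introduced social concavity, and Nadav and Piliouras [10] studied no-regret play in Cournot markets. Sandomirskiy and Wincelberg [13] study when a game has a unique coarse correlated equilibrium, and show that strict social concavity is sufficient but not necessary. These works analyze a given game. We optimize over utilities, and our lower bounds arise because one utility must serve games of different sizes. Lemma 1 below is the standard minimax argument for such equilibria, in the style of Hart and Schmeidler [7]; compare also the enforcement games of [13].

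**Utility design and impossibility in networks.** The closest work is [15], which limits the curvature of the delay penalty within family (1). Proposition 1 turns that restriction into a sharp performance bound for all functional forms, and Propositions 2 and 3 remove social concavity. The same authors later studied safety between different utilities [16].

Shenker [14] and Dutta, Goel and Heidemann [4] ask which router policies give selfish senders good Nash equilibria. Paccagnan and Marden [12] design utilities for covering games when the number of agents that may share a resource is unknown. Arun, Alizadeh and Balakrishnan [2] derive starvation from delay jitter. Agarwal, Arun and Seshan [1] show that robustness to noise forces congestion to grow with the number of flows. Our bounds hold with noiseless signals and, as Section 4.2 shows, even when all Nash equilibria are nearly perfect. We know of no earlier lower bound on the load guarantee of no-regret play that covers all utilities.

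## 7 Conclusion

For identical no-regret senders on one link, going beyond social concavity improves the best load ratio over all population sizes from $2$ to $3/2$, and no continuous utility does better. Our construction measures rates in units of the capacity. The lower bounds still apply when the capacity is unknown, but we do not know whether they are tight in that case. The exact optimum for a fixed bound $N$ also remains open.

## References

[1] A. Agarwal, V. Arun, and S. Seshan. Contracts: A unified lens on congestion control robustness, fairness, congestion, and generality. arXiv:2504.18786, 2025.

[2] V. Arun, M. Alizadeh, and H. Balakrishnan. Starvation in end-to-end congestion control. In *SIGCOMM*, 2022.

[3] M. Dong, T. Meng, D. Zarchy, E. Arslan, Y. Gilad, B. Godfrey, and M. Schapira. PCC Vivace: Online-learning congestion control. In *NSDI*, 2018.

[4] D. Dutta, A. Goel, and J. Heidemann. Oblivious AQM and Nash equilibria. In *INFOCOM*, 2003.

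[5] E. Even-Dar, Y. Mansour, and U. Nadav. On the convergence of regret minimization dynamics in concave games. In *STOC*, 2009.

[6] I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the AMS*, 3, 1952.

[7] S. Hart and D. Schmeidler. Existence of correlated equilibria. *Mathematics of Operations Research*, 14, 1989.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[9] B. Monnot and G. Piliouras. Limits and limitations of no-regret learning in games. *The Knowledge Engineering Review*, 32, 2017.

[10] U. Nadav and G. Piliouras. No regret learning in oligopolies: Cournot vs. Bertrand. In *SAGT*, 2010.

[11] A. Neyman. Correlated equilibrium and potential games. *International Journal of Game Theory*, 26, 1997.

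[12] D. Paccagnan and J. R. Marden. The importance of system-level information in multiagent systems design: Cardinality and covering problems. arXiv:1710.07460, 2017.

[13] F. Sandomirskiy and B. Wincelberg. Delegation in strategic environments and equilibrium uniqueness. arXiv:2602.21470, 2026.

[14] S. Shenker. Making greed work in networks: A game-theoretic analysis of switch service disciplines. *IEEE/ACM Transactions on Networking*, 3, 1995.

[15] P. Thaker, M. Zaharia, and T. Hashimoto. Learning and utility in multi-agent congestion control. 2020.

[16] P. Thaker, M. Zaharia, and T. Hashimoto. Don't hate the player, hate the game: Safety and utility in multi-agent congestion control. In *HotNets*, 2021.

## A Regret certificates

Write $f_y=u(\cdot,y)$. For a profile $x$ of $n$ senders, define the total utility and the total regret against a rate $a$ by

$$W(x)=\sum_i u(x_i,y_i),\qquad R_n(a;x)=\sum_i\big[u(a,y_i)-u(x_i,y_i)\big].$$

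For a distribution $\nu$ on $[0,M]$, the expressions $u(\nu,y)$ and $R_n(\nu;x)$ denote averages over $a\sim\nu$. Subtracting $u(0,y)$ from $u(x,y)$ changes no regret.

We will repeatedly use the following *cancellation*. If a sender draws its rate from $\nu$ independently of the others, then its term in $R_n(\nu;x)$ has mean zero.

**Lemma 1.** *Fix $n$.*

*(a) If a design holds $[L,H]$ for $n$ senders, then there is a distribution $\nu_n$ on rates in $[L/n,H/n]$ with $R_n(\nu_n;x)\ge0$ for all $x$. For a concave design, $\nu_n$ can be taken to be a point mass.*

*(b) If a concave design has no no-regret play with all loads at most $L$, then some rate $a_n>L/n$ satisfies $R_n(a_n;x)>0$ whenever $S\le L$. Moreover, $f_{(n-1)L/n}$ has a positive right derivative at $L/n$.*

*(c) If a concave design has no no-regret play with all loads at least $H$, and $nM\ge H$, then some rate $b_n<H/n$ satisfies $R_n(b_n;x)>0$ whenever $S\ge H$. Moreover, if $H\le y\le(n-1)M$, then $f_y$ is strictly decreasing on $[y/(n-1),M]$.*

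*Proof.* Let $K\subseteq[0,M]^n$ be nonempty, compact and invariant under permutations. The minimax theorem for continuous games on compact sets [6] gives

$$v(K):=\min_{\mu}\max_a\ \mathbb E_{x\sim\mu}R_n(a;x)=\max_\nu\min_{x\in K}R_n(\nu;x),$$

where $\mu$ ranges over distributions on $K$.

Call $\mu$ *admissible* if $\mathbb E_\mu R_n(a;x)\le0$ for all $a$. Symmetrizing an admissible $\mu$ preserves its load distribution and makes each sender's expected regret nonpositive. By the strong law of large numbers and uniform continuity, independent samples from the symmetrized distribution almost surely form a no-regret play.

(a) By the preceding paragraph, every admissible $\mu$ has load in $[L,H]$ almost surely. If $v([0,M]^n)<0$, then mixing a minimizer with a small mass on the zero profile gives an admissible distribution that violates this. So some $\nu_n$ has $R_n(\nu_n;\cdot)\ge0$.

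Let one sender play a rate $a$ and let the others draw independently from $\nu_n$. By cancellation, $a$ does no better against them than $\nu_n$ does. Hence $\nu_n^{\otimes n}$ is admissible, which forces the support of $\nu_n$ into $[L/n,H/n]$. For a concave design, Jensen's inequality lets us replace $\nu_n$ by its mean.

(b), (c) Take $K=\{S\le L\}$ or $K=\{S\ge H\}$. The hypothesis gives $v(K)>0$. By Jensen's inequality, some rate $a$ has $R_n(a;\cdot)>0$ on $K$. Since $R_n(a;(a,\dots,a))=0$, the profile $(a,\dots,a)$ is not in $K$. This gives $a_n>L/n$ and $b_n<H/n$.

In (b), the profile with all rates $L/n$ gives $f_{(n-1)L/n}(a_n)>f_{(n-1)L/n}(L/n)$. In (c), the profile with all rates $y/(n-1)$ gives $f_y(b_n)>f_y(y/(n-1))$, where $b_n<y/(n-1)$. The remaining claims follow by concavity. ∎

If the hypothesis of (c) holds for all large $n$, then

$$f_y\text{ is strictly decreasing on }[0,M]\text{ for every }y\ge H.\tag{4}$$

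## B Social concavity requires a ratio of $(k+1)/k$

*Proof of Proposition 1.* Put $H=(k+1)L/k$ and suppose that neither kind of play exists for any $n\ge k$.

Averaging the weights over permutations shows that $W$ is concave for every $n\ge k$. The second condition of social concavity shows that $u(x,\cdot)$ is convex on $[0,\infty)$. The design is concave, because sender 1's utility equals $W$ minus terms that are convex in $x_1$. So Lemma 1(b) and (4) apply.

**Step 1: normalization.** Let $m$ senders play $S/m$ and let $n-m$ be silent. Then

$$m\,u(S/m,\,S-S/m)+(n-m)\,u(0,S)$$

is concave in $S\in[0,mM]$. Dividing by $n$ and letting $n\to\infty$ shows that $u(0,\cdot)$ is concave. It is also convex, so it is affine. Subtracting it preserves social concavity, and we may assume $u(0,y)=0$.

**Step 2: for $S>0$, the function $U_S(x)=u(x,S-x)$ is concave on $[0,\min(S,M)]$.** First let $x,x'\le\min(S/2,M)$. Take two senders at $x$ and $x'$, and enough others to make the load $S$. Average this profile with the one in which the two rates are swapped. Concavity of $W$ gives

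$$U_S(x)+U_S(x')\le2U_S\big(\tfrac{x+x'}2\big).$$

Thus $U_S$ is concave near $0$, and $\pi(S)=\lim_{x\downarrow0}U_S(x)/x$ exists in $(-\infty,\infty]$.

This limit is finite. For $m\ge k$, the functions $w_m(S)=mU_S(S/m)$ are concave on $[0,mM]$, and they converge to $S\pi(S)$. By (4), $\pi(S)\le0$ for $S>H$. For any $S>0$ and large $m$,

$$w_m(S)\le2w_m(S+H)-w_m(S+2H),$$

and the right side has a finite limit.

Now let one sender play $x$ and let $m$ senders share $S-x$ equally. For large $m$, the total utility $U_S(x)+mU_S\big((S-x)/m\big)$ is concave in $x\in[0,\min(S,M)]$. It converges to $U_S(x)+(S-x)\pi(S)$, which proves the claim.

**Step 3: moving the marginal utility.** For $d>0$ let $\Delta(x,y)=u(x+d,y)-u(x,y)$. If $d\le x\le M-d$ and $y\ge0$, then Step 2 and convexity in $y$ give

$$u(x+d,y)+u(x-d,y+2d)\le2u(x,y+d)\le u(x,y)+u(x,y+2d).$$

That is, $\Delta(x,y)\le\Delta(x-d,y+2d)$.

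Take $d=L/(km)$ with $m$ large. By Lemma 1(b) for $n=k$, we have $L/k<M$ and $\Delta\big(L/k,(k-1)L/k\big)>0$. Applying the inequality $m$ times gives $\Delta(0,H)>0$. This contradicts (4). ∎

## C Lower bounds without social concavity

*Proof of Proposition 2.* Normalize $u(0,y)=0$ and take $\nu_n$ from Lemma 1(a). Let $s_n\in[L,H]$ be $n$ times the mean of $\nu_n$, and choose a subsequence on which $s_n\to s\in[L,H]$. All limits in $n$ or $N$ below are along this subsequence.

Put $\pi_n(y)=n\,u(\nu_n,y)$, and let $Y^n_j$ denote a sum of $j$ independent draws from $\nu_n$. We use two facts.

* Uniformly on bounded sets, $u(\nu_n,\cdot)\to0$. In particular $\pi_n=O(n)$ there.
* If $j/n\to\rho<\infty$, then the variables $Y_j^n$ are uniformly bounded. Each summand lies in $[0,H/n]$, so by Hoeffding's inequality [8], $\Pr(|Y_j^n-\rho s|>\delta)$ is exponentially small in $n$ for each $\delta>0$.

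Such an exceptional event therefore contributes $o(1)$ to the expectation of any quantity of size $O(n)$.

**Step 1: every profile with load above $s$, for any number of senders, has $W\le0$.** Suppose that a profile $x$ of $m$ senders has load $S>s$ and $W(x)>0$. By continuity there are $\gamma>0$ and $\lambda_0<1$ with $\lambda_0S>s$ and $W(\lambda x)\ge2\gamma$ for all $\lambda\in[\lambda_0,1]$. Adding $n-m$ silent senders and using $R_n(\nu_n;\cdot)\ge0$ gives

$$\sum_{i\le m}u(\nu_n,\lambda y_i)+\frac{n-m}{n}\,\pi_n(\lambda S)\ge2\gamma .$$

The sum tends to zero uniformly in $\lambda$. Hence $\pi_n\ge\gamma$ on $I=[\lambda_0S,S]$ for large $n$.

Choose $j=j(n)$ so that $s+sj/n$ tends to the midpoint of $I$. By concentration, for large $n$,

$$\mathbb E\,\pi_n(s+Y_j^n)>0.\tag{5}$$

Fix such $n$ and $j$. In the game with $N$ senders, let $j+1$ senders draw from $\nu_n$ and the rest from $\nu_N$, all independently. By $R_N(\nu_N;\cdot)\ge0$ and cancellation,

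$$\mathbb E\,u(\nu_N,Y)\ge\mathbb E\,u(\nu_n,Y),\qquad Y=Y_j^n+Y^N_{N-j-1},$$

where the two sums are independent. As $N\to\infty$, the left side tends to $0$ and the right side tends to $\frac1n\mathbb E\,\pi_n(s+Y_j^n)$. This contradicts (5).

**Step 2: $u(x,y)\le0$ whenever $y\le s<x+y$.** Suppose not. By continuity there are $y_0<s$, $\gamma>0$ and a closed interval $J\subseteq[0,M]$ of positive length such that $x+y_0>s$ and $u(x,y_0)\ge3\gamma$ for all $x\in J$.

Let $j=\lfloor ny_0/s\rfloor$, so that $j<n-1$ for large $n$. Let one sender play $x\in J$, let $j$ senders draw independently from $\nu_n$, and let the other $n-1-j$ be silent. Cancellation gives

$$\mathbb E\big[u(\nu_n,Y_j^n)-u(x,Y_j^n)\big]+\frac{n-1-j}{n}\,\mathbb E\,\pi_n(x+Y_j^n)\ge0 .$$

The first term tends to $-u(x,y_0)$ uniformly in $x$. Hence, for large $n$,

$$\mathbb E\,\pi_n(x+Y_j^n)\ge2\gamma\qquad\text{for all }x\in J.$$

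Let $x_1$ be the midpoint of $J$, and put $l=\lfloor nx_1/s\rfloor$. An independent sum $Y_l^n$ lies in $J$ except with exponentially small probability. Substituting it for $x$ gives $\mathbb E\,\pi_n(Y^n_{j+l})\ge\gamma$ for large $n$.

Now consider $j+l+1$ senders who all draw independently from $\nu_n$. Since $(j+l+1)/n\to(x_1+y_0)/s>1$, for large $n$ we have

$$\mathbb E\,W=\frac{j+l+1}{n}\,\mathbb E\,\pi_n(Y^n_{j+l})\ge\gamma .$$

But their load exceeds $s$ except with exponentially small probability, and $W=O(n)$. So Step 1 gives $\mathbb E\,W\le o(1)$, a contradiction.

**Step 3: one and two senders.** Suppose that $H<3L/2$. A lone sender who always plays a maximizer of $f_0$ has no regret, so all maximizers lie in $[L,H]$. Let $p$ be one. Then $u(p,0)>u(0,0)=0$, and Step 1 gives $p\le s$.

The support of $\nu_2$ lies in $[L/2,H/2]$, which is below $L$. Thus $u(\nu_2,0)<u(p,0)$. On the other hand,

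$$0\le R_2\big(\nu_2;(p,0)\big)=u(\nu_2,0)-u(p,0)+u(\nu_2,p).$$

Hence $u(a,p)>0$ for some $a\ge L/2$. Step 2 now gives $3L/2\le a+p\le s\le H$, a contradiction. ∎

*Proof of Proposition 3.* Put $H=\frac{k+2}{k+1}L$, $w=\frac L{k+1}$ and $r=\frac Lk$. Suppose that neither kind of play exists for any $n\ge k$. Normalize $u(0,y)=0$, write $f=f_L$, and take $a_n,b_n$ from Lemma 1. Since $a_k>r$, we have $w<r<M$.

For large $n$, let $k+2$ senders play $w$ and let the rest be silent. The load is $H$, so

$$(k+2)\big[f(b_n)-f(w)\big]+(n-k-2)f_H(b_n)>0 .$$

By (4), $f_H\le0$, and hence $f(b_n)>f(w)$. Since $b_n\to0$, this shows that $f(w)\le0$ and, by concavity, that $f$ is strictly decreasing on $[w,M]$. Thus

$$f\le0\text{ on }[w,M],\qquad f\le f(r)<0\text{ on }[r,M].\tag{6}$$

Next let $k$ senders play $r$ and let $j\ge1$ be silent. The load is $L$. Let $\sigma>0$ be the right derivative of $f_{(k-1)r}$ at $r$, given by Lemma 1(b). Concavity gives $f_{(k-1)r}(a)-f_{(k-1)r}(r)\le\sigma(a-r)$ for all $a$. So $R_{k+j}(a_{k+j};\cdot)>0$ implies

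$$j\,f(a_{k+j})>k\sigma\,(r-a_{k+j}).\tag{7}$$

By (6) and (7), no $a_{k+j}$ lies in $[w,r]$. Since $a_{k+1}>w$, it follows that $a_{k+1}>r$. Also, $a_{k+j}>r$ implies $jf(r)>-k\sigma M$, which fails for large $j$. So for some $j\ge1$,

$$p:=a_{k+j}>r\qquad\text{and}\qquad q:=a_{k+j+1}<w .$$

Concavity gives $(p-w)f(q)+(w-q)f(p)\le(p-q)f(w)\le0$. Substituting (7) for both $p$ and $q$ yields

$$\frac{(p-w)(r-q)}{j+1}<\frac{(w-q)(p-r)}{j}.$$

Since $0<p-r<p-w$, we obtain $j(r-q)<(j+1)(w-q)$. Therefore

$$q<(j+1)w-jr=\frac{(k-j)L}{k(k+1)}<\frac{L}{k+j+1},$$

where the last step uses $(k-j)(k+j+1)=k(k+1)-j(j+1)$. This contradicts $a_{k+j+1}>L/(k+j+1)$. ∎

*Proof of Proposition 4.* Rescale rates so that $L=1$, and suppose that $H<\frac{k+2}{k+1}-\frac8N$. For $k\le m\le N$, Lemma 1(a) gives a rate $p_m\in[1/m,H/m]$ with $R_m(p_m;\cdot)\ge0$. Set

$$n=\lceil N/2\rceil,\qquad t=p_n,\qquad p=p_{k+1},\qquad x=\frac1k-\frac t{k-1},\qquad y=kx .$$

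Since $H<4/3$, we have $3t\le8/N$. Using $k\ge2$,

$$\frac1{k+1}\le p\le\frac{k+2}{(k+1)^2}-\frac{3t}{k+1}\le x\le\frac1k\le M .$$

The function $f_{(k-1)/k}$ is nondecreasing on $[0,1/k]$. If $p_k>1/k$, this follows from concavity and $R_k\big(p_k;(1/k,\dots,1/k)\big)\ge0$. If $p_k=1/k$, then the inequalities $R_k\big(p_k;(b,p_k,\dots,p_k)\big)\ge0$ say that $1/k$ maximizes this concave function.

Consider $k$ senders at $x$ and one at $t$. Each of the first $k$ faces other traffic $(k-1)/k$, so its term in $R_{k+1}(p;\cdot)$ is nonpositive. Hence $f_y(p)\ge f_y(t)$.

Now consider one sender at $p$ and $n-1$ senders at $q=y/(n-1)$. We have $1-2t\le y<1-t\le(n-1)t$, so $q<t$. Each of the $n-1$ senders faces other traffic

$$y'=p+y-q\ \ge\ \frac{k+2}{k+1}-3t\ >\ H .$$

Also $y'\le2y$ and $2(n-1)\le N-1$, so $y'/(N-1)\le q$. Lemma 1(c), applied to $N$ senders at the level $y'$, shows that $f_{y'}(t)<f_{y'}(q)$. At this profile, therefore,

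$$R_n(t;\cdot)=f_y(t)-f_y(p)+(n-1)\big[f_{y'}(t)-f_{y'}(q)\big]<0,$$

a contradiction. ∎

## D Analysis of the optimal utilities

*Proof of Proposition 5.* When $x+y\le1$, the utility is

$$\phi(x)=-(c-x)^2+(x-\theta)_+^2,\qquad\text{with}\qquad\phi'(x)=2\big(c-\min(x,\theta)\big)\ge2\eta .$$

When $x+y>1$, we have $x-z=1-y$, and the derivative in $x$ is $2(c-x-z)$. Both derivatives are nonincreasing, and there is no upward jump at $x+y=1$. So the design is concave.

**The case $n=k$.** The load cannot exceed $kM=1$, so each utility is $\phi(x_i)$. The rate $M$ is dominant, and the regret against it in a round is at least $2\eta(M-x_i)\ge0$. All the claims follow.

**The case $n>k$.** Write $e=e_n$. Since $1+c=(k+2)\theta$, we have $e\le\theta\le M$. Put $\zeta=c-e\ge\eta$ and $S_n=ne$. Then

$$1<S_n=1+\zeta<1+c=(1+\eta)\tfrac{k+2}{k+1}.$$

At $(e,\dots,e)$ each sender's derivative is $2(c-e-\zeta)=0$, so this profile is a Nash equilibrium. We claim that every profile satisfies

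$$R_n(e;x)\ge\frac{2\zeta}{S_n}(S-S_n)^2.\tag{8}$$

First suppose that $S\ge1$. Let $v(x,y)=2x(1+c-x-y)$ and $\psi(y)=c^2+(y-1)^2$. For $x+y\ge1$ and $0\le b\le\theta$, expanding the squares gives

$$u(x,y)=v(x,y)-\psi(y)+(1-y-\theta)_+^2,$$

$$u(b,y)=v(b,y)-\psi(y)+(1-y-b)_+^2 .$$

Hence

$$u(b,y)-u(x,y)\ge v(b,y)-v(x,y).\tag{9}$$

Sum (9) over the senders with $b=e$, and apply (2) with $h=1+c$. This gives $R_n(e;x)\ge2(S-S_n)^2$, which implies (8).

Now suppose that $S<1$, and put $d_i=e-x_i$. Switching to $e$ causes a delay of at most $(d_i)_+$, so

$$u(e,y_i)\ge\phi(e)-(d_i)_+^2 .$$

Also $\phi(e)-\phi(x_i)\ge2\zeta d_i+(d_i)_+^2$. This is an equality when $d_i\ge0$, and it follows from concavity and $\phi'(e)=2\zeta$ when $d_i<0$. Summing gives $R_n(e;x)\ge2\zeta(S_n-S)$. This implies (8), because $0<S_n-S\le S_n$.

By (8), the time average of $(S^t-S_n)^2$ tends to zero in every no-regret play. So the design holds the stated band.

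For the individual rates, fix $0\le b<e$. At any profile with load $S_n$, the right side of (9) for sender $i$ equals $2(e-b)(b-x_i)$. The load concentrates at $S_n>1$, and all the functions involved are bounded and uniformly continuous. So sender $i$'s average regret against $b$ is at least

$$2(e-b)(b-\bar x_i^T)-o(1),$$

where $\bar x_i^T$ is its average rate over the first $T$ rounds. Hence $\liminf_T\bar x_i^T\ge b$ for every $b<e$. Since $\sum_i\bar x_i^T\to ne$, each average converges to $e$. ∎

*Proof of Proposition 6.* We may assume $N\ge3$. Let $u$ be (3) with $k=2$ and $4\eta/3\le\epsilon$, but allow rates in $[0,1]$. The proofs of concavity and of (8) are unchanged by the larger peak rate. With $\tau=1/N$ and a constant $K$ chosen below, define the concave design

$$\tilde u(x,y)=u(x,y)-K\min(1,2y/\tau)\,(x-\tfrac12)_+-K(\tau-x)_+ .$$

Both penalties vanish for $x\in[\tau,1/2]$.

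For $n=1$, the utility has slope at least $2\eta$ on $[0,1]$, so the load concentrates at $1$.

For $3\le n\le N$, we have $e_n\in[\tau,1/2]$. The penalties can only increase the regret against $e_n$, so (8) still holds. The load concentrates at $S_n\in[1,\frac43+\epsilon]$.

For $n=2$, let $R$ and $\tilde R$ be the total regrets against the rate $1/2$ under $u$ and $\tilde u$. On $[0,1/2]^2$ we have $\tilde R\ge R\ge2\eta(1-S)\ge0$. Elsewhere, put $E=\sum_i(x_i-\frac12)_+\in(0,1]$. Then $R\ge-\Lambda E$, where $\Lambda$ is an $\ell_1$ Lipschitz constant of $R$ on $[0,1]^2$.

The penalties total at least $KE$ if both rates are at least $\tau/2$, and at least $K\tau/2$ otherwise. In both cases they total at least $K\tau E/2$. Choosing $K>2\Lambda/\tau$ makes $\tilde R$ positive everywhere except at $(\frac12,\frac12)$, where it is zero. By compactness, every no-regret play concentrates at that profile, whose load is $1$. ∎
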